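\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bK}{{\bf K}}
\newcommand{\1}{{\bf 1}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cD}{{\cal D}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\ve}{\varepsilon}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sine-Kernel Universality and\\ Reciprocal Time Relation for\\
Long Products of Complex Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a product of $M$ independent $N\times N$ complex random matrices.
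The entries are independent and subgaussian, have the first two moments of a
complex Gaussian variable, and share a common fourth absolute moment.
For every depth $M$ with $(\log N)^{C}\le M=o(N)$, we prove that the singular
values near a fixed point of the bulk converge to the sine process.
This is one end of a statement valid up to $M=N^{3/2}(\log N)^{-C}$.
Near the $n$-th smallest singular value, with $n/N$ bounded away from $0$ and $1$,
the rescaled logarithmic spectrum is asymptotically the Dyson model started from
$\Z$ and observed at the reciprocal time $n/M$, in the sense of
finite-dimensional distributions. For these entries and depths, this confirms the
bulk universality conjectured by Akemann, Burda and Kieburg.
For real entries we prove that, up to an explicit translation, the local statistics
agree with those of real Gaussian products at all but a vanishing fraction of the
bulk positions.
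\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X_1,X_2,\dots$ be independent $N\times N$ random matrices whose entries are
independent, with mean zero and variance $1/N$. Put
\begin{equation}
P_M=X_M\cdots X_2X_1,
\end{equation}
and call $M$ the {\it depth}. Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of
$P_M^*P_M$, and write $\lambda_j=\lambda_j(M)=\log\mu_j$. The numbers
$\lambda_j/2M$ are the {\it finite-time Lyapunov exponents}. When $M$ and $N$ are
large, the $n$-th smallest $\lambda_j$ is $M\log(n/N)$ to leading order
\cite{New86,IN92,HJ25}, so the mean spacing near it is $M/n$. Our subject is the
arrangement of the $\lambda_j$ on the scale of this spacing, and its evolution
with $M$.

The answer is given by noncolliding Brownian motions. Katori \cite{Kat12}
constructed a process $\Xi_{\Z}(t)$, $t>0$, in which infinitely many such particles
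leave the origin with drift coefficients $l\in\Z$. It is determinantal. Up to a
conjugation, which does not affect the correlation functions, its kernel is
\begin{align}
\bK_{\Z}(s,x;t,y)
&=\sum_{l\in\Z}\int_{\R}\frac{dk}{2\pi}\,
\frac{\sin\pi(ik-l)}{\pi(ik-l)}\,e^{-sl^2/2+lx-tk^2/2-iky}\nonumber\\
&\quad-\1(s<t)\int_{\R}\frac{dk}{2\pi}\,e^{-(t-s)k^2/2+ik(x-y)} .
\label{KZ}
\end{align}
Let $\Xi^{\Z}(s)$ be the Dyson model, that is, the system without drift, started
from $\Z$ \cite{Joh04,KT10}. With $c\,\circ$ denoting dilatation by $c$, Katori's
{\it reciprocal time relation} reads
\begin{equation}
\Big(\frac1t\circ\Xi_{\Z}(t)\Big)_{t>0}\stackrel{\rm (law)}{=}
\Big(\Xi^{\Z}\Big(\frac1t\Big)\Big)_{t>0}.
\label{recip}
\end{equation}
He deduced two limits from it. As $t\to\infty$, the left side freezes onto $\Z$.
As $t\to0$, it approaches in the time variable $1/t$ the stationary Dyson model
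$\Xi^{\sin}$, which has the extended sine kernel
\begin{equation}
\bK_{\sin}(s,x;t,y)=\int_{\R}\frac{dk}{2\pi}\,
\big\{\1(|k|<\pi)-\1(s>t)\big\}\,e^{(t-s)k^2/2+ik(x-y)} .
\label{Ksin}
\end{equation}
At a single time $\Xi^{\sin}$ is the sine process, with kernel
$\sin\pi(x-y)/\pi(x-y)$.

\vskip 0.4cm
\noindent{\bf Remark 1} \,
Noncolliding Brownian motion with equally spaced drifts is the radial part of
Brownian motion on ${\rm GL}_N(\C)$ \cite{JO06}. Together with time inversion, this
explains why the Dyson model should appear in matrix products; see also \cite{AVP23}.
Products of complex Gaussian matrices are exactly solvable \cite{AKW13,KZ14,Str15}.
For them the sine kernel was obtained at fixed $M$ in \cite{LWZ16}.
Akemann, Burda and Kieburg \cite{ABK19,ABK20} and Liu, Wang and Wang \cite{LWW23}
found a transition at $M\asymp N$. The former authors identified the bulk kernel at
the transition with that of $\Xi^{\Z}$.
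\vskip 0.4cm

Akemann, Burda and Kieburg conjectured that the Gaussian picture is universal:
sine statistics for $M\ll N$, the Dyson model from $\Z$ for $M\asymp N$, and a rigid
lattice for $M\gg N$. Wigner--Dyson statistics of finite-time Lyapunov exponents
had also been observed numerically in \cite{HST18}. Ahn \cite{Ahn23} proved
universality at the upper edge for right unitarily invariant factors and $M\asymp N$.
For factors with independent entries, Hanin and Jiang \cite{HJ25} proved the global
law and left local universality as an open problem. Recent papers treat the bulk of
polynomials in Wigner matrices \cite{Poly26} and the edge of real Gaussian products
\cite{GOE26}. We know of no earlier proof of the sine limit for non-Gaussian
independent entries with $M\to\infty$.

In this paper we prove the sine limit for complex subgaussian entries satisfying
the moment conditions (\ref{moments}), for all depths with
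$(\log N)^{C_0}\le M=o(N)$. The proof continues through the transition, up to
$M=N^{3/2}(\log N)^{-C_0}$, and it applies to several depths jointly. Thus both
(\ref{recip}) and its two limits are realized by these products, with $t=M/n$
(Theorem \ref{thm:main}). For real entries we obtain a reduction to the real
Gaussian case at most bulk positions (Theorem \ref{thm:real}).

We use Lindeberg's replacement method, as in the four moment theorem of Tao and Vu
\cite{TV11a} and the Green function comparison of Erd\H{o}s, Yau and Yin \cite{EYY12}.
Here only two moments match, and no relaxation under Dyson's dynamics is used.
Suppose that $M\le N$. The spacing is $M$ times wider than for a single matrix, and
we show that this damps the influence of an entry of the leftmost factor by $1/M$.
A Gaussian factor commutes in law with any matrix at the level of singular values
({\it cf.} \cite{IK14}), so the factor being replaced can always be kept leftmost.
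Since $M$ factors must be replaced, the damping alone is not enough, and two
cancellations are needed. First, the cubic term of the expansion is odd under two
sign changes acting on disjoint sets of entries, and each of them gains $N^{-1/2}$.
(Odd terms are exploited in a different way in \cite{KY17}.) Second, the quartic term
is nearly a deterministic multiple of the quadratic term, so a small change of the
variance cancels it entry by entry. This change of variance is a translation of the
logarithmic spectrum, comparable to the fourth-moment shift for Wigner matrices
\cite{TV11b}.

Section 2 contains the definitions and statements, and Section 3 the proofs.
Auxiliary facts on least singular values and on Gaussian products are collected in
Appendices A and B.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

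Put $\beta=1$ for real matrices and $\beta=2$ for complex ones. Fix $K>0$ and
$\kappa\in\R$. We assume that all the variables $\xi=\sqrt N(X_p)_{xy}$ are
independent and satisfy
\begin{equation}
\begin{gathered}
\bE\xi=0,\qquad \bE|\xi|^2=1,\qquad \bE\xi^2=0\ \mbox{ if }\beta=2,\\
\bE|\xi|^4=1+2/\beta+\kappa,\qquad \bE e^{|\xi|^2/K}\le2 .
\end{gathered}
\label{moments}
\end{equation}
They need not be identically distributed, symmetric or continuous.
Gaussian entries have $\kappa=0$, and expectation in that case is written $\bE^{\rm G}$.

Fix $\delta\in(0,1/2)$ and an integer $J\ge1$, and put $L=\log N$. We consider
integers $n,M_1,\dots,M_J$, depending on $N$, such that
\begin{equation}
\delta N\le n\le(1-\delta)N,\qquad
L^{C_0}\le M_J<\dots<M_1\le N^{3/2}L^{-C_0}.
\label{range}
\end{equation}
Here $C_0$ is a sufficiently large absolute constant. With $\psi=\Gamma'/\Gamma$, set
\begin{equation}
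\alpha=1-\frac nN,\qquad E_M=(M+1)\psi(n)-\psi(N+1-n)-M\log N,
\end{equation}
and define the rescaled spectrum
\begin{equation}
\cX_M=\sum_{j:\,\mu_j>0}\delta_{x_j(M)},\qquad
x_j(M)=\frac nM\big(\lambda_j(M)-E_M\big)+\kappa\alpha(1-\alpha).
\label{XM}
\end{equation}
The symbol $\Rightarrow$ means convergence in distribution, in the vague topology,
as $N\to\infty$.

\begin{thm}
\label{thm:main}
Let $\beta=2$, and assume (\ref{moments}) and (\ref{range}).

\noindent{\rm (i)} If $M_1/N\to0$, then $\cX_{M_1}$ converges to the sine process
of density one. If moreover $n/M_a-n/M_1\to s_a$ with $0=s_1<\dots<s_J<\infty$, then
$$
(\cX_{M_a})_{a=1}^J\Rightarrow(\Xi^{\sin}(s_a))_{a=1}^J .
$$
{\rm (ii)} If $n/M_a\to s_a$ with $0<s_1<\dots<s_J<\infty$, then
$$
(\cX_{M_a})_{a=1}^J\Rightarrow(\Xi^{\Z}(s_a))_{a=1}^J .
$$
{\rm (iii)} If $M_1/N\to\infty$, then $\cX_{M_1}\Rightarrow\sum_{l\in\Z}\delta_l$.
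\end{thm}

\noindent{\bf Remark 2} \,
One additional factor changes the reciprocal time by about $n/M^2$. Hence there is a
second distinguished depth, $M\asymp\sqrt N$, inside the sine regime.
If $n/M^2\to h\in(0,\infty)$, then by (i) the spectra of the consecutive products
$P_M,P_{M-1},P_{M-2},\dots$ converge jointly to
$\Xi^{\sin}(0),\Xi^{\sin}(h),\Xi^{\sin}(2h),\dots$.
\vskip 0.4cm

For real matrices the result is a comparison. We say that the local statistics
{\it agree with the Gaussian ones} if, for all real $f_1,\dots,f_J\in C^1_c(\R)$,
\begin{equation}
(\bE-\bE^{\rm G})\exp\Big\{i\sum_{a=1}^J\int f_a\,d\cX_{M_a}\Big\}\to0 ,
\label{agree}
\end{equation}
where each ensemble uses its own value of $\kappa$ in (\ref{XM}).

\begin{thm}
\label{thm:real}
Let $\beta=1$, and assume (\ref{moments}), (\ref{range}) and $M_J\ge\delta M_1$.
There are sets ${\cal E}_N$ of at most $N/\log N$ integers such that (\ref{agree})
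holds whenever $n\notin{\cal E}_N$. These sets may depend on the depths, but not on
the laws of the entries, and they are empty when $M_1\ge N$.
\end{thm}

\noindent{\bf Remark 3} \,
We do not identify the limits for real matrices. Depths outside (\ref{range}), the
two edges of the spectrum, and the correlated factors also considered in
\cite{ABK19,ABK20} are not treated.
\vskip 0.4cm

Both theorems follow from one comparison statement, which needs only weak
information on the Gaussian ensemble. For $0<\eta\le1$ let
\begin{equation}
h_\eta(v)=\frac{\arg(1-e^{v-i\eta})}{\pi-\eta},\qquad
h_\eta'(v)=\frac{\sin\eta}{2(\pi-\eta)(\cosh v-\cos\eta)} .
\label{heta}
\end{equation}
This function increases from $0$ to $1$. For a matrix $P$ with squared singular values
$\mu_j=e^{\lambda_j}$, define the smoothed counting function
\begin{equation}
\cN_\eta(u)=\sum_jh_\eta(\lambda_j-u)
=\frac1{\pi-\eta}\,\im\sum_j\log\Big(1-\frac{\mu_j}{z}\Big),
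\qquad z=e^{u+i\eta}.
\label{count}
\end{equation}
By interlacing, a perturbation of $P$ of rank $q$ changes $\cN_\eta(u)$ by at most $q$.

From now on $M=M_1$, unless a formula is stated for general depth, and
\begin{equation}
\tau=M/N,\qquad m=\min(M,N),\qquad \ve=m^{-1}+N^{-1/2}.
\end{equation}
Let $R$ be the smallest number of the form $2^l\tau$ with $R\ge L(L+\tau)$.
There are $O(L)$ {\it dyadic scales} $r=\tau,2\tau,\dots,R$, and $R/\tau\le4L^2N/m$.
For $E\in\R$ put
$$
Z_r=\cN_{\min(r,1)}(E-r)-\cN_{\min(r,1)}(E+r).
$$
We call $P$ {\it $A$-regular at $E$} if
\begin{equation}
Z_r\le Ar/\tau\ \mbox{ for all dyadic scales }r,
\qquad |\cN_1(E)-\alpha N|\le AR/\tau .
\label{regular}
\end{equation}

\begin{prop}
\label{prop:comp}
Let $\beta\in\{1,2\}$, and assume (\ref{moments}), (\ref{range}) and $M_J\ge\delta M_1$.
Suppose that, for Gaussian entries, each $P_{M_a}$ is $L^3$-regular at $E_{M_a}$ with
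probability tending to one. Then (\ref{agree}) holds.
\end{prop}

\begin{prop}
\label{prop:gauss}
Theorem \ref{thm:main} holds for complex Gaussian entries. In that case the mean
density of the points $\lambda_j(M)$ is at most $C\max(1,1/\tau)$ on
$[E_M-cM,E_M+cM]$, where $c,C>0$ depend only on $\delta$.
\end{prop}

The one-time limits in Proposition \ref{prop:gauss} are those found in
\cite{ABK19,ABK20,LWW23}. We give a proof because we need uniform bounds and
several depths.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Positive constants $c,C$ may depend on $\delta,J,K$ and the test functions, and $N$ is
always large. Exponents in powers $L^C$ are absolute, and $C_0$ is chosen larger than
all of them. An event holds {\it with overwhelming probability} (w.o.p.) if its
complement has probability $O(N^{-D})$ for every $D$, uniformly in the parameters.
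The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$.

We call an $N\times N$ random matrix {\it admissible} if its entries $\zeta$ are
independent and centered, with $\bE|\zeta|^2=N^{-1}+O(N^{-2})$,
$\bE e^{N|\zeta|^2/C}\le2$, and $\bE\zeta^2=0$ if $\beta=2$.
Let $b,b'$ be independent vectors whose nonzero coordinates are independent entries of
this kind, and let $A$ be a matrix independent of them. The standard large deviation
bounds \cite[Appendix B]{EYY12} give
\begin{equation}
\big|b^*Ab-\bE[b^*Ab\,|\,A]\big|+|b^*Ab'|\le L^C\|A\|_2/N\qquad\mbox{w.o.p.}
\label{HW}
\end{equation}
In particular both forms are at most $L^C\|A\|_1/N$ in modulus.

We prepare three lemmas. In them $E$ is fixed, regularity refers to $E$, and $z$ ranges over
$$
\cD=\big\{e^{E+u+i\eta}:\ |u|\le R,\ \ L^{-10}\min(1,\tau+|u|)\le\eta\le1\big\}.
$$
We always write $\theta=|z|$. The aim is to compare resolvents at $z$, which is close
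to the spectrum, with those at the negative point $-\theta$.

\begin{lem}
\label{lem:det}
Let $T$ be an $N\times N$ matrix, and let $U$ be the span of its first
$N_1=\lceil(1-\delta/4)N\rceil$ left singular vectors. Let $Y$ be a matrix with
$\|Y\|\le C$ and $|Yw|\ge c|w|$ for $w\in U$. Suppose that $P=YT$ is $4L^3$-regular, and
put $S(z)=T(P^*P-z)^{-1}T^*$. Then, for $z\in\cD$,
\begin{gather}
\|S(-\theta)\|\le C,\qquad \|S(z)-S(-\theta)\|_1\le L^CN/m,
\label{Sbounds}\\
\frac1N\sum_j\frac{\mu_j}{\mu_j+\theta}=\alpha+O(L^C/m).
\label{malpha}
\end{gather}
\end{lem}

\noindent{\it Proof} \,
Put $y_j=\lambda_j-E$. By (\ref{heta}),
\begin{equation}
\sharp\{j:|y_j|\le r\}\le CZ_r,\qquad \sum_j\min(1,e^{R-|y_j|})\le CZ_R .
\label{ZR}
\end{equation}
Hence (\ref{regular}) gives
\begin{equation}
\sum_j\min\Big(\frac{\mu_j}{\theta},\frac{\theta}{\mu_j}\Big)
+\sum_{|y_j|\le R+1}\frac1{\min(1,\tau+|y_j|)}
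+\big|\sharp\{j:\mu_j>\theta\}-\alpha N\big|\le\frac{L^CN}m .
\label{sums}
\end{equation}
This implies (\ref{malpha}), and also $\sharp\{j:\mu_j>\theta\}\le(1-\delta/2)N$.

Let $T=\sum_l\sigma_le_lf_l^*$ be the singular value decomposition. The min-max principle
gives $c\sigma_l^2\le\mu_l\le C\sigma_l^2$ for $l\le N_1$. In particular
$\sigma_{N_1}^2\le C\theta$. The sum of $\sigma_l^2$ over the last $N-N_1$ indices is at
most its sum over the preceding $N-N_1$ indices, and $\mu_l\le\theta$ for those. Therefore
\begin{equation}
\sum_l\min(\sigma_l^2/\theta,\theta/\sigma_l^2)\le L^CN/m .
\label{Tsum}
\end{equation}
For a vector $v$, write $Tv=w+w'$ with $w\in U$ and $w'\perp U$. Then
$|w'|\le C\sqrt\theta|v|$ and $|w|\le C|Yw|\le C(|Pv|+|w'|)$. Thus
\begin{equation}
T^*T\le C(P^*P+\theta),
\label{TT}
\end{equation}
which is the first bound in (\ref{Sbounds}).

With orthonormal eigenvectors $v_j$ of $P^*P$, we have
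$$
\|S(z)-S(-\theta)\|_1\le\sum_j\frac{2\theta\,|Tv_j|^2}{|\mu_j-z|(\mu_j+\theta)} .
$$
If $|y_j-u|\le1$, then by (\ref{TT}) the $j$-th term is at most
$$
\frac{C}{|y_j-u|+\eta}\le\frac{CL^{10}}{\min(1,\tau+|y_j|)},
$$
and (\ref{sums}) applies. For the other terms $|\mu_j-z|\ge c(\mu_j+\theta)$. Their sum is
therefore at most $C\theta\|TQ\|_2^2=C\theta\sum_l|TQf_l|^2$, where $Q=(P^*P+\theta)^{-1}$.
The identities
$$
\sigma_lTQf_l=S(-\theta)e_l,\qquad
\theta\,TQf_l=\sigma_l\{1-S(-\theta)Y^*Y\}e_l
$$
show that $\theta|TQf_l|^2\le C\min(\sigma_l^2/\theta,\theta/\sigma_l^2)$.
Now (\ref{Tsum}) completes the proof. \qed
\vskip 0.3cm

Next let $P=YT$ with $Y=Y_1Y_2Y_3$. A {\it site} is a pair $(\ell,x)$ with
$0\le\ell\le3$ and $1\le x\le N$, and $\ell$ is its {\it layer}. Let $B$ be the
$4N\times4N$ block matrix with $B_{\ell\ell}=1$, $B_{\ell-1,\ell}=-Y_\ell$, and all other
blocks zero. Let $\Pi$ be the projection onto layer $0$ and $\iota$ the inclusion of
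layer $3$. Put
\begin{equation}
H(z)=\begin{pmatrix}\Pi&B^*\\ B&z^{-1}\iota TT^*\iota^*\end{pmatrix},
\qquad \cG(z)=H(z)^{-1}.
\end{equation}
Each site $v$ labels two coordinates, $v^+$ in the first block and $v^-$ in the second.
When $T=0$ the determinant is $\pm1$ and the inverse is
$$
\cG_0=\begin{pmatrix}0&B^{-1}\\ (B^{-1})^*&-(B^{-1})^*\Pi B^{-1}\end{pmatrix}.
$$
The $(0,3)$ block of $B^{-1}$ is $Y$. Hence the determinant lemma and Woodbury's formula give
\begin{equation}
\det H(z)=\pm\det(1-P^*P/z),\qquad
\cG(z)=\cG_0+WS(z)W^*,\qquad W=\cG_0\binom{0}{\iota}.
\label{lin}
\end{equation}
The matrices $\cG_0$ and $W$ do not depend on $z$, and they are bounded when the
$Y_\ell$ are. The matrix $\cG(-\theta)$ is Hermitian.

\begin{lem}
\label{lem:entries}
Let $Y_1,Y_2,Y_3,T$ be independent, with the $Y_\ell$ admissible. W.o.p., if $P$ is
$3L^3$-regular, then for all $z\in\cD$ we have $\|\cG(-\theta)\|\le C$ and
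\begin{equation}
|\cG_{\sf uv}(z)-\cG_{\sf uv}(-\theta)|\le L^C/m
\label{entry1}
\end{equation}
for all coordinates ${\sf u},{\sf v}$ in layers $0,1,2$. Moreover, for
${\sf u}=(0,x)^-$ and ${\sf v}=(1,y)^+$,
\begin{equation}
|\cG_{\sf uv}(-\theta)|+|\cG_{\sf uu}(-\theta)\cG_{\sf vv}(-\theta)+\alpha|\le L^C\ve .
\label{entry2}
\end{equation}
\end{lem}

\noindent{\it Proof} \,
Condition on $T$. Let $I$ be the set of coordinates of one or two sites in layers $0,1,2$.
Deleting $I$ from $H$ gives a matrix of the same form, built from the $Y_\ell$ with the
corresponding rows and columns removed. Call its inverse $\cG^{(I)}$. Once zero rows are
restored, the associated product differs from $P$ by rank at most two, so it is
$4L^3$-regular.

Apply Appendix A successively to the third, second and first factor. It shows that
w.o.p. the hypotheses on $Y$ in Lemma \ref{lem:det} hold for $Y$ and for all these
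minors. By (\ref{lin}),
$$
\|\cG(-\theta)\|+\|\cG^{(I)}(-\theta)\|\le C,\qquad
\|\cG^{(I)}(z)-\cG^{(I)}(-\theta)\|_1\le L^CN/m .
$$
By (\ref{TT}) and $\eta\ge1/N$, all these matrices are $N^C$-Lipschitz in $\log z$.
So it suffices to apply (\ref{HW}) on a net in $\cD$ of polynomial size.

The Schur complement formula is
\begin{equation}
\cG_{II}(z)^{-1}=H_{II}-b^*\cG^{(I)}(z)\,b,\qquad b=H_{I^{\rm c}I}.
\label{schur}
\end{equation}
Neither $H_{II}$ nor $b$ depends on $z$. The columns of $b$ are made of disjoint sets of
entries of the $Y_\ell$, up to sign and conjugation, and they are independent of
$\cG^{(I)}$. (An entry joining the two sites belongs to $H_{II}$.) By (\ref{HW}), the right
side of (\ref{schur}) changes by $O(L^C/m)$ when $z$ is replaced by $-\theta$.
Since $\cG_{II}(-\theta)$ is bounded, (\ref{entry1}) follows.

For (\ref{entry2}) we work at $-\theta$. Let $g_\ell^\pm$ be the average over $x$ of the
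diagonal entries of $\cG$ at $(\ell,x)^\pm$. The matrices $\cG^{(I)}$ and
$\cG_{I^{\rm c}I^{\rm c}}$ are bounded and differ by rank at most four. So the
corresponding averages for $\cG^{(I)}$ are $g_\ell^\pm+O(1/N)$. Let $I$ consist of the
coordinates of $(0,x)$ and $(1,y)$. Then (\ref{HW}) and (\ref{schur}) give
$$
\cG_{II}^{-1}=
\begin{pmatrix}1&1\\1&-g_1^+\end{pmatrix}\oplus
\begin{pmatrix}-g_0^-&1\\1&-g_2^+\end{pmatrix}+O(L^CN^{-1/2}).
$$
As $\cG_{II}$ is bounded, we may invert this relation. Up to errors $O(L^CN^{-1/2})$, it
follows that $\cG_{\sf uv}=0$ and that the diagonal entries do not depend on $x,y$.
Thus $\cG_{\sf uu}=g_0^-$ and $\cG_{\sf vv}=g_1^+$, and the first block gives
$g_0^-(1+g_1^+)=-1$, with errors of the same size. On the other hand, (\ref{lin}) yields
$$
g_0^-=-1+\frac1N{\rm Tr}\,YS(-\theta)Y^*=-1+\frac1N\sum_j\frac{\mu_j}{\mu_j+\theta}.
$$
By (\ref{malpha}) we obtain $g_0^-g_1^+=-\alpha+O(L^C\ve)$. \qed
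\vskip 0.3cm

A value of an entry will be called {\it small} if its modulus is at most $LN^{-1/2}$.
All entries of an admissible matrix are small w.o.p. Derivatives with respect to an
entry are taken in its real coordinates.

\begin{lem}
\label{lem:deriv}
In the setting of Lemma \ref{lem:entries}, w.o.p. the following holds if $P$ is
$3L^3$-regular, for all $e^{E+u+i\eta}\in\cD$.

\noindent{\rm (i)} Regard $\cN_\eta(E+u)$ as a function of any three entries of
$Y_1,Y_2$. At all small values of these entries, its derivatives of orders $1,\dots,9$
are $O(L^C/m)$.

\noindent{\rm (ii)} Regard it as a function of one entry $\zeta$ of $Y_1$. The terms of
degrees two and four in its Taylor expansion at $0$ are
\begin{equation}
\{\rho+O(L^C\ve/m)\}|\zeta|^2
\quad\mbox{and}\quad
\{-\alpha\rho+O(L^C\ve/m)\}|\zeta|^4,
\label{twofour}
\end{equation}
where $\rho=O(L^C/m)$ does not depend on this entry.
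\end{lem}

\noindent{\it Proof} \,
Changing the entries adds to $H$ a Hermitian matrix $\Delta$ of norm $O(LN^{-1/2})$,
supported on at most six coordinates in layers $0,1,2$. Let $g$ be the restriction of
$\cG(z)$ to these coordinates. By (\ref{count}) and (\ref{lin}), the change of
$(\pi-\eta)\cN_\eta(E+u)$ is $\im{\rm Tr}\log(1+\Delta g)$. This function of $\Delta$
vanishes identically when $g$ is Hermitian. By (\ref{entry1}), $g$ is within $O(L^C/m)$ of
a bounded Hermitian matrix. Expanding the logarithm proves (i).

For (ii), let $\zeta=(Y_1)_{xy}$, so that the coordinates involved are ${\sf u}$ and
${\sf v}$ of (\ref{entry2}). Setting $\zeta$ to zero replaces $g$ by $(1+g\Delta)^{-1}g$.
This changes $g$ by $O(LN^{-1/2})$ and keeps it within $O(L^C/m)$ of a Hermitian matrix.
With this new $g$, the function to be expanded is the imaginary part of
$$
\log(1+\omega+q|\zeta|^2),\qquad
\omega=-\zeta g_{\sf vu}-\bar\zeta g_{\sf uv},\quad q=-\det g .
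$$
By Lemma \ref{lem:entries},
$$
|\omega|\le L^C\ve|\zeta|,\qquad |\im\omega|\le L^C|\zeta|/m,\qquad
|q-\alpha|\le L^C\ve,\qquad |\im q|\le L^C/m .
$$
The terms of degrees two and four are
$$
q|\zeta|^2-\tfrac12\omega^2
\qquad\mbox{and}\qquad
-\tfrac12q^2|\zeta|^4+q|\zeta|^2\omega^2-\tfrac14\omega^4 .
$$
Their imaginary parts give (\ref{twofour}) with $\rho=\im q/(\pi-\eta)$. \qed
\vskip 0.3cm

\noindent{\it Proof of Proposition \ref{prop:comp}} \,
{\it Step 1: a smooth functional.}
Multiply every $X_p$ by $e^{\kappa\alpha/2N}$, keeping the same notation. The factors are
admissible. With $t_a=M_a/n$, the points of $\cX_{M_a}$ are now
$(\lambda_j(M_a)-E_{M_a})/t_a$, exactly as in the Gaussian ensemble.

Choose a smooth $\chi:\R\to[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$.
Let $\eta_0=L^{-9}\min(1,\tau)$. For the product of depth $M_a$, with $E=E_{M_a}$, define
\begin{align*}
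\chi_a&=\chi\Big(\frac{\tau(\cN_1(E)-\alpha N)}{L^3R}\Big)
\prod_{r\ {\rm dyadic}}\chi\Big(\frac{\tau Z_r}{L^3r}\Big),\\
O_a&=\int f_a'(x)\,\cN_{\eta_0}(E+t_ax)\,dx .
\end{align*}
Put $F=\prod_a\chi_ae^{iO_a}$, so that $|F|\le1$. All spectral parameters used here lie
in the domain $\cD$ associated with $E$.

From (\ref{heta}),
$$
|h_\eta(v)-\1(v>0)|\le C\eta\,e^{-|v|/2}/(\eta+|v|).
$$
Hence a point $y_j=\lambda_j-E$ contributes at most $CL\eta_0/(\tau+|y_j|)$ to
$|O_a-\int f_a\,d\cX_{M_a}|$, and at most $Ce^{-R/4}$ if $|y_j|>R$. When $\chi_a\ne0$,
(\ref{ZR}) shows that the total is $O(L^{-4})$. We shall prove that
\begin{equation}
|\bE F-\bE^{\rm G}F|\le L^C\frac{M\ve}{m}
\le2L^C\Big(\frac1M+\frac1{\sqrt N}+\frac{M}{N^{3/2}}\Big),
\label{goal}
\end{equation}
which tends to zero by (\ref{range}). The case $f_a=0$ and the hypothesis then give
$\bE\prod_a\chi_a\to1$. So the cutoffs can be removed in both ensembles, and
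(\ref{agree}) follows.

{\it Step 2: keeping the replaced factor on the left.}
Take independent Gaussian matrices $G_1,G_2,\dots$. For $0\le p\le M$, define the
$p$-th hybrid family by
$$
P_a^{(p)}=
\begin{cases}
X_{M_a}\cdots X_1,& M_a\le p,\\
X_p\cdots X_1\,G_{p+1}\cdots G_{M_a},& M_a>p .
\end{cases}
$$
For $p=M$ it is the original family. For $p=0$ its singular values have the joint law of
the Gaussian ensemble, as one sees by taking adjoints.

Replace $X_p$ in the $p$-th family by a new Gaussian matrix $G$, and condition on
$X_1,\dots,X_{p-1}$. Put $A=X_{p-1}\cdots X_1$. By the singular value decomposition and
Gaussian invariance, the singular values of $GA$ and of $AG_p$ have the same law.
Further, for any matrix $A'$, the joint law of the singular values of the matrices
$A'G_{p+1}\cdots G_{M_a}$, $M_a\ge p$, depends only on the singular values of $A'$.
Thus the replacement produces the singular values of the $(p-1)$-th family, in joint law.

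We fix $p$ and replace the entries of $X_p$ one at a time. For (\ref{goal}) it is enough
to show that each replacement changes $\bE F$ by
\begin{equation}
O(L^CN^{-2}\ve/m).
\label{one}
\end{equation}
Let $Y_1$ be the current version of $X_p$ and $Y_2$ its right neighbor. In every product
containing one of them, that matrix is one of the two leftmost factors. The three
leftmost factors of each product are admissible.

Let three entries of $Y_1,Y_2$ range over small values. If $F$ does not vanish
identically on this range, all the products are $2L^3$-regular at some point of it.
By the rank inequality, the unmodified products are then $3L^3$-regular. Apply Lemma
\ref{lem:deriv} to each product and use the chain rule. Terms with two or more
differentiated counting functions are $O(L^C/m^2)$, and $1/m\le\ve$. Consequently
{\it $F$ itself has properties (i) and (ii) of Lemma \ref{lem:deriv} w.o.p., with no
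regularity condition}.

Each of these properties is an event which does not depend on the actual values of the
entries being varied. Below we expand only on such events, and only for small values of
those entries. The functions expanded are bounded by one, and the restriction to small
values changes moments by $O(N^{-D})$. So these restrictions cost $O(N^{-D})$ for every
$D$, and we omit them from the notation.

{\it Step 3: the cubic term.}
Let $e=(x,y)$ be the position in $Y_1$ being replaced. Let $\Theta$ be a third derivative
of $F$ in this entry, evaluated at zero, and put $\bar\Theta=\Theta\,\1(|\Theta|\le1)$.
W.o.p. $\bar\Theta=\Theta$, even when two further entries range over small values.
We claim that
\begin{equation}
|\bE\bar\Theta|\le L^C/(Nm).
\label{cubic}
\end{equation}
Let $I'$ be row $x$ of $Y_1$ without $e$. Let $I''$ be column $y$ of $Y_1$ without $e$,
together with row $y$ of $Y_2$. These two sets of entries are disjoint. Changing all signs
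in $I'\cup\{e\}$, or in $I''\cup\{e\}$, leaves the singular values of every product
unchanged. Let ${\sf s}_I$ denote the sign change on $I$. Since $\Theta$ is a derivative
of odd order,
$$
4\bar\Theta=(1-{\sf s}_{I'})(1-{\sf s}_{I''})\bar\Theta .
$$
Changing the signs one by one, we write the right side as a sum of at most $2N^2$ terms
$(1-{\sf s}_{e'})(1-{\sf s}_{e''})\bar\Theta$, with $e'\in I'$ and $e''\in I''$. Each is
evaluated on matrices in which some other signs have been changed, and such matrices are
still admissible.

Applying $1-{\sf s}_{e'}$ and integrating over the entry $\zeta'$ at $e'$ annihilates
every polynomial of degree at most two in $\zeta',\bar\zeta'$. The same holds for the
independent entry $\zeta''$ at $e''$. So we may replace $\bar\Theta$ by its Taylor
remainder after degree two, first in $\zeta'$ and then in $\zeta''$. By the bound on the
ninth derivatives of $F$, the result is $O(L^C|\zeta'|^3|\zeta''|^3/m)$. Each term
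therefore has expectation $O(L^CN^{-3}/m)$, and (\ref{cubic}) follows.

{\it Step 4: the replacement.}
Let $\zeta$ be the entry at $e$ and $\zeta^{\rm G}$ its Gaussian substitute. Expand
$$
F=F_0+F_1(\zeta)+\dots+F_4(\zeta)+O(L^C|\zeta|^5/m),
$$
where $F_l$ is homogeneous of degree $l$, with coefficients independent of $\zeta$.
The terms $F_0$ and $F_1$ contribute nothing to the difference of expectations. By
(\ref{cubic}), $F_3$ contributes $O(L^CN^{-5/2}/m)$, and so does the remainder.

As vectors in $\R^\beta$, $\zeta$ and $\zeta^{\rm G}$ have proportional covariance
matrices, with ratio $e^{\kappa\alpha/N}$. Also
$\bE|\zeta|^4-\bE|\zeta^{\rm G}|^4=\kappa N^{-2}+O(N^{-3})$. Given the other entries,
(\ref{twofour}) therefore yields
\begin{align*}
\bE F_2(\zeta)-\bE F_2(\zeta^{\rm G})&=\kappa\alpha\rho N^{-2}+O(L^CN^{-2}\ve/m),\\
\bE F_4(\zeta)-\bE F_4(\zeta^{\rm G})&=-\kappa\alpha\rho N^{-2}+O(L^CN^{-2}\ve/m).
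\end{align*}
The leading terms cancel. This proves (\ref{one}), and hence (\ref{goal}). \qed
\vskip 0.3cm

\noindent{\it Proof of Proposition \ref{prop:gauss}} \,
For any depth $M$ put
$$
V_M(s)=(M+1)\log\Gamma(s)+\log\Gamma(N+1-s)-Ms\log N,
$$
so that $E_M=V_M'(n)$. The points $\lambda_j(M)$, $M\ge1$, form a determinantal process
(see Appendix B) with kernel
\begin{align}
\bK(M,u;M',v)
&=\sum_{j=1}^N\int\frac{ds}{2\pi i}\,\frac{\sin\pi(s-j)}{\pi(s-j)}\,
e^{V_{M'}(s)-sv-V_M(j)+ju}\nonumber\\
&\quad-\1(M<M')\int\frac{ds}{2\pi i}\,e^{V_{M'}(s)-V_M(s)+s(u-v)} .
\label{KG}
\end{align}
The integrals run upward along any vertical line with $0<\re s<N+1$. By Hadamard's
inequality, locally uniform convergence of the conjugated kernels implies convergence
of the point processes.

We have $\re\psi'(1/2+iy)=\pi^2/(2\cosh^2\pi y)$. The minimum principle then gives
$\re\psi'>0$ for $\re s\ge1/2$. Hence
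\begin{equation}
\re V_M''(s)>0\qquad\mbox{for }1/2\le\re s\le N+1/2 .
\label{convex}
\end{equation}
In this strip $\re V_M$ is therefore convex on horizontal lines and concave on vertical
lines. Since $\psi'(s)=1/s+O(|s|^{-2})$, we have $\re V_M''\ge c\tau$ in the part of the
strip where $\re s\ge\delta N/4$ and $|\im s|\le N$. Also $V_M''\ge\tau$ on $[1,N]$.

The upper bounds below are uniform in real $n\in[\delta N/2,(1-\delta/2)N]$. As $n$ varies
over this interval, $V_M'(n)$ covers the range in which the density bound is claimed.
Let $\tau_0>0$ be a small constant.

{\it The case $\tau\ge\tau_0$.} Use the line $s=n+ik$. We have
\begin{gather*}
V_M(j)-V_M(n)-(j-n)E_M\ge\tau(j-n)^2/2,\\
\re V_M(n+ik)-V_M(n)\le-c\tau\min(k^2,N|k|).
\end{gather*}
The sine quotient in (\ref{KG}) is at most $e^{\pi|k|}$ in modulus. Thus
$\bK(M,E_M;M,E_M)\le C$.

In the setting of (ii), put $u=E_{M_a}+x$, $v=E_{M_b}+y$ and $j=n+l$. Remove the
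conjugating factor $\exp\{V_{M_b}(n)-nv-V_{M_a}(n)+nu\}$. Locally uniformly in $s-n$, we
have $V_{M_a}''(s)\to1/s_a$. The bounds above dominate the first term of (\ref{KG}).
The second is dominated by means of
\begin{equation}
c\min(k^2/N,|k|)\le-\log\Big|\frac{\Gamma(n+ik)}{\Gamma(n)}\Big|\le C\min(k^2/N,|k|).
\label{gamma}
\end{equation}
So the kernel converges locally uniformly to $\bK_{\Z}(1/s_a,x;1/s_b,y)$.
The reciprocal time relation (\ref{recip}) gives (ii).

{\it The case $\tau\le\tau_0$.} Put $t=M/n$ and $f(s)=V_M(s)-sE_M$. On the disc
$|s-n|\le10/t$ we have $f''=t(1+O(1/M))$. By Rouch\'e's theorem there is a point
$w=w_1+iw_2$ with
$$
f'(w)=i\pi,\qquad t(w-n)=i\pi+O(1/M).
$$
Take the line $\re s=w_1$. Let ${\cal C}$ be the positively oriented rectangle with sides
on $\re\zeta=1/2$, $\re\zeta=N+1/2$ and $\im\zeta=\pm w_2$. For $g$ analytic on and inside
${\cal C}$, and $s$ on the line but not on ${\cal C}$, the residue theorem gives
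\begin{equation}
\sum_{j=1}^N\frac{\sin\pi(s-j)}{\pi(s-j)}g(j)
=\1(|\im s|<w_2)\,g(s)
+\oint_{\cal C}\frac{d\zeta}{2\pi i}\,\frac{\sin\pi s}{\sin\pi\zeta}\,\frac{g(\zeta)}{s-\zeta}.
\label{residue}
\end{equation}

Let $d(s)$ be the distance from $s$ to $\{w,\bar w\}$. Put $\Omega=\min(d^2,Nd)$ and
$A=\re f(w)+\pi w_2$. On the upper half of the line, $\re f(s)+\pi\,\im s$ is concave and
is maximal at $w$. On the upper side of ${\cal C}$, $\re f$ is convex and is minimal at $w$.
By the lower bound on $\re V_M''$ and by symmetry,
\begin{equation}
|e^{f(s)}\sin\pi s|\le e^{A-c\tau\Omega(s)},\qquad
|e^{f(\zeta)}\sin\pi\zeta|\ge c\,e^{A+c\tau\Omega(\zeta)}
\label{saddle}
\end{equation}
on the line and on the horizontal sides of ${\cal C}$, respectively. The second bound also
holds on the vertical sides. Indeed, there $|\sin\pi\zeta|\ge1$, and by concavity $\re f$
is at least its value at the corners. That value exceeds $\re f(w)$ by $c\tau N^2\gg w_2$.

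In the setting of (i) we have $M-M_a=O(N\tau^2)$. Write
\begin{gather*}
V_{M_a}(s)-s(E_{M_a}+t_ax)=f(s)+\gamma_{a,x}(s),\\
\gamma_{a,x}(s)=(M_a-M)\{\log\Gamma(s)-s\psi(n)\}-t_axs .
\end{gather*}
We may subtract $\gamma_{a,x}(w_1)$ from $\gamma_{a,x}$, since this only conjugates the
kernel. For bounded $x$ we then have $|\re\gamma_{a,x}|\le C+C\tau^2\Omega$ on both
contours. On the line this follows from (\ref{gamma}), with $w_1$ in place of $n$. On
${\cal C}$ it follows from Taylor's formula with integral remainder and
$|\psi'(s)|\le C/\re s$.

Insert (\ref{residue}) in (\ref{KG}). By (\ref{saddle}), the double integral is at most
$$
C\iint\frac{e^{-c\tau\{\Omega(s)+\Omega(\zeta)\}}}{|s-\zeta|}\,|ds|\,|d\zeta|
=O(\tau^{-1/2}),
$$
because the contours cross at right angles at $w$ and $\bar w$. Taking $J=1$, we get
$\bK(M,E_M;M,E_M)=w_2/\pi+O(\tau^{-1/2})\le C/\tau$. This completes the density bound.
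In general, the kernel of the rescaled points is
$$
\frac{t_b}{t}\int_{\R}\frac{dk}{2\pi}\,\big\{\1(|k|<tw_2)-\1(M_a<M_b)\big\}\,
e^{(\gamma_{b,y}-\gamma_{a,x})(w_1+ik/t)}+O(\sqrt\tau).
$$
Here $t_b/t\to1$, $tw_2\to\pi$ and $\gamma_{a,x}(w_1+ik/t)\to s_ak^2/2-ikx$. When
$M_a<M_b$, (\ref{gamma}) bounds the integrand by $e^{-c\min(k^2,M|k|)}$. The limit is
$\bK_{\sin}(s_a,x;s_b,y)$, which proves (i).

{\it The case $\tau\to\infty$.} Fix $l\in\Z$ and $x\in\R\setminus\Z$. Put $j=N+1-n-l$ and
$\theta=\exp(E_M+xM/n)$. By the density bound,
$\sum_q\min(\mu_q/\theta,\theta/\mu_q)$ is bounded in probability. By (\ref{pivotlaw}),
the variable $d_j$ of Appendix B satisfies $(n/M)\log(d_j/\theta)\to l-x$ in probability.
If $l>x$, the first bound in (\ref{pivot}) therefore forces $\bP(\mu_j\le\theta)\to0$.
If $l<x$, the second forces $\bP(\mu_j\ge\theta)\to0$. Thus $x_j(M)\to l$ in probability,
and (iii) follows. \qed
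\vskip 0.3cm

\noindent{\it Proof of Theorems \ref{thm:main} and \ref{thm:real}} \,
In each assertion of Theorem \ref{thm:main} the depths involved have bounded ratios.
After decreasing $\delta$, we may assume that $M_J\ge\delta M_1$. By Propositions
\ref{prop:comp} and \ref{prop:gauss}, it remains to check that the Gaussian product of
depth $M_a$ is $L^3$-regular at $E=E_{M_a}$ with probability tending to one.

Note that $E=M_a\log(n/N)+O(1+\tau)$, $R\gg L+\tau$ and $1\ll R/\tau\ll N$. Apply
(\ref{crude}) with $j$ the integer parts of $\alpha N\pm CR/\tau$, for a large constant
$C$. With probability t+ending to one, the number of $\lambda_j$ above each of the two
points $E\pm2R$ is then $\alpha N+O(R/\tau)$. By the exponential tails of $h_\eta$, this
gives the second condition in (\ref{regular}). It also gives $Z_r\le CR/\tau$ for all
$r\le R$. If $\tau\ge1$, this is $O(L^2)$, and the first condition holds as well.

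Let $\tau<1$ and $\beta=2$. The density bound of Proposition \ref{prop:gauss} gives
$\bE^{\rm G}Z_r\le Cr/\tau$. By Markov's inequality and a union bound over the dyadic
scales, the first condition fails with probability $O(L^{-2})$. Theorem \ref{thm:main}
is proved.

Let $\tau<1$ and $\beta=1$. As $n$ runs over the integers, the points $E_{M_a}$ are at
least $\delta\tau$ apart. Since $h_\eta'$ is a probability density, each $\lambda_j$
contributes at most $Cr/\tau$ to $\sum_nZ_r$. Hence the probabilities that the first
condition fails, summed over $n$ and $a$, total $O(NL^{-2})$. Let ${\cal E}_N$ be the set
of $n$ for which one of these probabilities exceeds $L^{-1/2}$. It has at most $N/L$
elements for large $N$, and Theorem \ref{thm:real} follows. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\vskip 1cm
\appendix
\noindent{\LARGE\bf Appendices}

\section{Least singular value on a fixed subspace}
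%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X$ be an admissible matrix with at most two rows and two columns deleted. Let $U$ be
a deterministic subspace of its domain with $\dim U\le(1-\gamma)N$, where $\gamma>0$ is
fixed. We show that w.o.p.
$$
\|X\|\le C\qquad\mbox{and}\qquad |Xv|\ge c|v|\quad\mbox{for all }v\in U .
$$
The norm bound is standard. For the lower bound we follow the net argument of
\cite{LPRT05,RV09}.

The Paley--Zygmund and Chernoff inequalities give $\bP(|Xv|\le c_1)\le e^{-c_1N}$ for each
unit vector $v$. Choose a small constant $\rho>0$. A union bound over a net shows that
w.o.p. $|Xv|\ge c_1/2$ for all unit vectors within distance $\rho$ of a vector having at
most $\rho N$ nonzero coordinates.

For any other unit vector $v$, the coordinates of modulus at most $(\rho N)^{-1/2}$ have
norm at least $\rho$. Condition on the columns of $X$ belonging to the remaining
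coordinates. By Lindeberg's central limit theorem in $\R^\beta$, for fixed $t>0$ and large
$N$, each coordinate of $\sqrt NXv$ has modulus at most $t$ with probability at most
$Ct^\beta$, uniformly in $v$. If $|Xv|\le t$, at least $(1-\gamma/2)N$ of these coordinates
have modulus at most $2t/\sqrt\gamma$. Hence
$$
\bP(|Xv|\le t)\le(Ct)^{\beta(1-\gamma/2)N}.
$$
The set of such $v$ in $U$ has a $ct$-net of size at most $(C/t)^{\beta(1-\gamma)N}$.
A union bound, with $t$ a small constant, completes the argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On products of Gaussian matrices}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Formula (\ref{KG}) is the kernel of \cite{KZ14,Str15} in logarithmic variables. To fix the
normalization we recall its derivation. Let $\beta=2$ and $\phi(v)=\exp(-Ne^v)$, so that
$\int e^{sv}\phi(v)\,dv=\Gamma(s)N^{-s}$. By the complex Wishart law, the points
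$\lambda_j(M)$ form a Markov chain in $M$, with transition density proportional to
$$
\frac{\det[e^{jv_l}]}{\det[e^{ju_l}]}\,\det[\phi(v_l-u_j)] .
$$
Its density at $M=1$ is proportional to $\det[e^{jv_l}]\det[e^{(j-1)v_l}\phi(v_l)]$.
After $M-1$ convolutions with $\phi$, the functions in the last determinant span the space
whose Laplace transforms are $\{\Gamma(s)N^{-s}\}^M$ times polynomials of degree less than
$N$. In this space, the basis dual to the functions $e^{ju-V_M(j)}$, $1\le j\le N$, has the
Laplace transforms
$$
e^{V_M(s)}\,\frac{\sin\pi(s-j)}{\pi(s-j)} .
$$
The Eynard--Mehta theorem \cite{EM98} now gives (\ref{KG}).

Next let $\beta\in\{1,2\}$, and let $j$ and $N-j$ both be of order $N$. Write $O_{\bP}$ for
a bound in probability. Let $d_j$ be the squared distance from the $j$-th column of $P_M$
to the span of the preceding columns. Successive QR decompositions show, as in
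\cite{New86}, that $d_j$ is a product of $M$ independent variables
$\chi^2_{\beta(N+1-j)}/(\beta N)$. Thus
\begin{equation}
\log d_j=M\{\psi(\beta(N+1-j)/2)-\log(\beta N/2)\}+O_{\bP}(\sqrt\tau).
\label{pivotlaw}
\end{equation}
We claim that
\begin{equation}
d_j=O_{\bP}(1)\sum_{l\ge j}\mu_l,\qquad
d_j^{-1}=O_{\bP}(1)\sum_{l\le j}\mu_l^{-1}.
\label{pivot}
\end{equation}
Bounds of this kind are familiar in randomized low-rank approximation \cite{HMT11}.

The eigenvectors $v_l$ of $A=P_M^*P_M$ are Haar distributed and independent of the
eigenvalues. The span of the first $j$ coordinate vectors meets the span of
$v_j,\dots,v_N$ in a line, which is uniformly distributed in each of the two spaces.
For a unit vector $w$ on this line, $d_j\le w^*Aw/|w_j|^2$. Given the eigenvalues, $w^*Aw$
has mean $(N+1-j)^{-1}\sum_{l\ge j}\mu_l$, and $1/(j|w_j|^2)=O_{\bP}(1)$. This proves the
first bound. By Jacobi's identity for minors, $d_j^{-1}$ is the quantity $d_{N+1-j}$ formed
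from $A^{-1}$ with the coordinates in reverse order. So the same argument proves the second.

Finally, (\ref{pivotlaw}) and (\ref{pivot}) imply
\begin{equation}
\lambda_j(M)=M\log(1-j/N)+O_{\bP}(L+\tau).
\label{crude}
\end{equation}

\end{document}
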